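# Multi-parameter regularization in Hilbert spaces – sharp limits of a posteriori parameter choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tikhonov regularization of systems of linear ill-posed equations in Hilbert spaces, with one parameter and one known deterministic noise level for each data set. For a single data set, the parameter can be chosen from the data so that the error is at most a constant times the minimum of the standard error bound. We show that for two data sets this is in general impossible for every reconstruction method, and we determine the loss. If the best parameter vector gives the bound $\mathcal O(\delta^\kappa)$, $0<\kappa\le 2/3$, then the vector discrepancy principle gives the error $\mathcal O(\delta^{2\kappa/(2+\kappa)})$. For every such $\kappa$ and every compact injective first operator of infinite rank, there is a second operator for which no method guarantees a larger exponent. For fixed operators we characterize the best constant in the oracle inequality up to an absolute factor, and we give a parameter choice that attains it up to such a factor. The constant is infinite for the classical super-resolution problem. It is finite for the linearized identification of a time-dependent volatility, bounded above and away from zero, from options with finitely many strikes.

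MSC2020 classification scheme numbers: 47A52, 65J20, 65J22, 91G20

Keywords: Inverse problem, multi-parameter regularization, discrepancy principle, oracle inequality, saturation, convergence rates

## 1 Introduction

For a single linear ill-posed equation

$$Ax=y^\delta$$

with known noise level $\delta$, the choice of the Tikhonov parameter is well understood. Morozov's discrepancy principle saturates at the rate $\delta^{1/2}$, see [9], but this is a defect of the rule. The rule of Raus and Gfrerer has an error bounded by a constant times the minimum of the standard error bound over all parameters [7, 20]. So not knowing the solution costs only a constant factor.

Now let $\mathcal X$ and $\mathcal Y_j$ be real Hilbert spaces and let $A_j:\mathcal X\to\mathcal Y_j$ be bounded linear operators. We want to recover $x^\dagger$ from data satisfying

$$\|A_jx^\dagger-y_j^\delta\|\le\delta_j,\qquad 1\le j\le l. \tag{1}$$

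For a vector $\underline\lambda\in[0,\infty)^l$, multi-parameter Tikhonov regularization returns the solution $x_\lambda^\delta$ of

$$\sum_{j=1}^l\lambda_j\|A_jx-y_j^\delta\|^2+\|x\|^2\to\min. \tag{2}$$

The *vector discrepancy principle*, with a fixed $\tau\ge1$, returns the solution $x^\delta$ of

$$\|x\|\to\min\quad\text{subject to}\quad\|A_jx-y_j^\delta\|\le\tau\delta_j,\quad 1\le j\le l. \tag{3}$$

For $\tau>1$ Slater's condition holds, so $x^\delta=x_\lambda^\delta$ with the Lagrange multipliers as parameters.

Problem (3) goes back to Hofmann [13]. Hein [11] analyzed (2) and (3) for nonlinear operators and general penalties. Under a variational inequality he found that (3), with $\tau=1$, has the same error bound as (2) with optimally tuned parameters. He concluded that a parameter vector should be chosen a posteriori. This raises the question whether the vector can be chosen from the data as well as it could be chosen with knowledge of $x^\dagger$.

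Let $E$ be the standard error bound for (2), minimized over $\underline\lambda$ (Definition 2.1). Our answer has three parts.

* **The worst-case loss.** For all operators, (3) has an error of at most $C_\tau\|x^\dagger\|^{1/4}E^{3/4}$. If $E=\mathcal O(\delta^\kappa)$ along a ray of noise levels, the error is $\mathcal O(\delta^{2\kappa/(2+\kappa)})$. For each $\kappa\in(0,2/3]$ there are pairs of operators for which no method guarantees a larger exponent (Theorems 3.1, 4.1 and 4.2). Thus there is a loss at every Hölder rate. In the worst case over the operators, the discrepancy principle has the best possible exponents as soon as $l\ge2$.

* **A criterion for given operators.** A method with error at most $CE$ for all solutions and all noise vectors exists if and only if the operator inequality (13) below holds with a finite constant. That constant determines the best $C$ up to an absolute factor. One explicit parameter choice works whenever any method does (Theorem 5.1).

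* **Two model problems.** The criterion fails for every ill-posed system of two orthogonal projections (Theorem 4.3). It holds for the option pricing example of [11], linearized at any volatility that is bounded above and away from zero (Theorem 6.1).

Convergence rates for several data terms are studied in [11, 15], and rules for choosing several parameters in [1, 16, 18]. The paper [3] aggregates regularized solutions from different data sets. In [6] the best of finitely many candidates is matched, up to further terms, with the help of direct measurements of the solution. In statistics, the Goldenshluger–Lepski method [8] selects from unordered families of commuting smoothers. We are not aware of earlier lower bounds that compare all methods with the best parameter vector in (2), or of a necessary and sufficient condition on the operators.

Some of our tools are classical. We use approximate source conditions in the spirit of [14] and the two-point argument of optimal recovery [19]. That adaptation over several classes is governed by pairs of classes is a principle from [2, 17].

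Section 2 fixes the benchmark. Section 3 contains the upper bounds and Section 4 the matching lower bounds. The criterion and the parameter choice are given in Section 5. Section 6 treats the option pricing example, whose main estimate is proved in Appendix A.

## 2 The best parameter vector

All noise levels are positive. We write $\underline\delta=(\delta_1,\dots,\delta_l)$ and

$$H_j:=A_j^*A_j,\qquad T_\lambda:=\sum_{j=1}^l\lambda_jH_j,\qquad B_\lambda:=(I+T_\lambda)^{-1},\qquad v_\lambda:=\Big(\sum_{j=1}^l\lambda_j\delta_j^2\Big)^{1/2}.$$

Then $x_\lambda^\delta=B_\lambda\sum_j\lambda_jA_j^*y_j^\delta$. The elements compatible with the data form the closed convex set

$$\mathcal M_\delta:=\{x\in\mathcal X:\ \|A_jx-y_j^\delta\|\le\delta_j,\ 1\le j\le l\}.$$

We recall two standard estimates.

**Lemma 2.1** *For $x\in\mathcal M_\delta$ we have*

$$\|x_\lambda^\delta-x\|\le\|B_\lambda x\|+\tfrac12v_\lambda. \tag{4}$$

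*For all $x,w\in\mathcal X$ and $\alpha>0$ we have*

$$\|B_{\lambda/\alpha}x\|\le\|x-T_\lambda w\|+\alpha\|w\|. \tag{5}$$

Proof. We have $x_\lambda^\delta-x=-B_\lambda x+B_\lambda\sum_j\lambda_jA_j^*(y_j^\delta-A_jx)$. The operator $A=(\sqrt{\lambda_j}A_j)_j$ satisfies $\|(I+A^*A)^{-1}A^*\|\le\frac12$, which gives (4). Estimate (5) follows from $\|B_{\lambda/\alpha}\|\le1$ and $\|B_{\lambda/\alpha}T_\lambda\|\le\alpha$. ■

**Definition 2.1** *The oracle bound of $x\in\mathcal X$ is*

$$E(x,\underline\delta):=\min_{\underline\lambda\ge0}\big(\|B_\lambda x\|^2+v_\lambda^2\big)^{1/2}.$$

The minimum exists by continuity and coercivity, and $\underline\lambda=0$ shows $E(x,\underline\delta)\le\|x\|$. By (4), a user who knows the minimizing vector for $x^\dagger$ has an error of at most $\frac{\sqrt5}2E(x^\dagger,\underline\delta)$.

**Definition 2.2** *A method is an arbitrary map $R:(y^\delta,\underline\delta)\mapsto R(y^\delta,\underline\delta)\in\mathcal X$. Its worst-case error at $x$ is*

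$$\operatorname{err}(R,x,\underline\delta):=\sup\{\|R(y^\delta,\underline\delta)-x\|:\ \|A_jx-y_j^\delta\|\le\delta_j,\ 1\le j\le l\}.$$

*The price of adaptation $\Pi\in[0,\infty]$ is the infimum of all $C$ for which some method satisfies the oracle inequality*

$$\operatorname{err}(R,x,\underline\delta)\le C\,E(x,\underline\delta)\qquad\text{for all }x\text{ and all }\underline\delta. \tag{6}$$

A method may use full knowledge of the operators. It need not be continuous or of Tikhonov type.

When we speak of rates, we let $\underline\delta=\delta\underline d$ with a fixed positive vector $\underline d$ and $\delta\to0$. We then write $E(x,\delta)$ and $\operatorname{err}(R,x,\delta)$. Taking $\alpha=\delta^{2/3}$ in (5) gives

$$x\in\mathcal R(T_\lambda)\ \text{ for some }\underline\lambda\quad\Longrightarrow\quad E(x,\delta)=\mathcal O(\delta^{2/3}). \tag{7}$$

No $x\ne0$ has a faster rate, because $\|B_\lambda x\|\ge\|x\|/(1+\|T_\lambda\|)$ and $v_\lambda^2\ge c\,\delta^2\|T_\lambda\|$. So the exponents $0<\kappa\le2/3$ cover all cases. We set

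$$\kappa^*:=\frac{2\kappa}{2+\kappa}.$$

## 3 Convergence rates for the discrepancy principle

No source condition is assumed in this section.

**Lemma 3.1** *Let $x,h\in\mathcal X$ and $b:=\|B_\lambda x\|$. Then*

$$|\langle x,h\rangle|\le b\|h\|+(b\|x\|)^{1/2}\|T_\lambda^{1/2}h\|.$$

Proof. Write $x=B_\lambda x+T_\lambda B_\lambda x$ and use $\|T_\lambda^{1/2}B_\lambda x\|^2=\langle x,B_\lambda x\rangle-b^2\le b\|x\|$. ■

**Theorem 3.1** *Assume (1), and let $x^\delta$ solve (3).*

*(a) With $C_\tau:=2+\sqrt{2+2\tau}$ we have*

$$\|x^\delta-x^\dagger\|\le C_\tau\|x^\dagger\|^{1/4}E(x^\dagger,\underline\delta)^{3/4}. \tag{8}$$

*(b) If $E(x^\dagger,\delta)=\mathcal O(\delta^\kappa)$, then $\|x^\delta-x^\dagger\|=\mathcal O(\delta^{\kappa^*})$, uniformly over all data satisfying (1).*

Proof. Put $h:=x^\delta-x^\dagger$, fix $\underline\lambda$ and let $b:=\|B_\lambda x^\dagger\|$. From $\|x^\delta\|\le\|x^\dagger\|$ we get $\|h\|^2\le-2\langle x^\dagger,h\rangle$. The constraints give $\|T_\lambda^{1/2}h\|\le(1+\tau)v_\lambda$. Hence, by Lemma 3.1,

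$$\|h\|^2\le2b\|h\|+2(1+\tau)v_\lambda(b\|x^\dagger\|)^{1/2},$$

and therefore

$$\|h\|\le2b+\sqrt{2+2\tau}\;v_\lambda^{1/2}(b\|x^\dagger\|)^{1/4}. \tag{9}$$

For the minimizing vector of Definition 2.1 we have $b,v_\lambda\le E\le\|x^\dagger\|$. This proves (a).

For (b), take the minimizing vector for the larger noise level $r:=\delta^{2/(2+\kappa)}$. Then $b=\mathcal O(r^\kappa)$. At the actual noise level we have $v_\lambda=\frac\delta r\,\mathcal O(r^\kappa)=\mathcal O(r^{3\kappa/2})$. So both terms in (9) are $\mathcal O(r^\kappa)=\mathcal O(\delta^{\kappa^*})$. ■

The constant in (8) depends neither on the operators nor on their number.

## 4 Lower bounds for all methods

In this section $l=2$ and $\delta_1=\delta_2=\delta$. Larger $l$ are covered by adding zero operators. For a function $\psi:(0,\infty)\to(0,\infty)$ we say that $R$ *misses the rate $\psi$ at $x$* if

$$\limsup_{\delta\to0}\frac{\operatorname{err}(R,x,\delta)}{\psi(\delta)}=\infty.$$

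The obstruction can be seen in the plane. Take two unit vectors at a small angle $\theta$, and let each data set measure the component along one of them. Each vector is recovered well from its own data set. Their difference has length about $\theta$, but it changes both data sets only by about $\theta^2$. At noise level $\delta=\theta^2$ the data therefore cannot show which of the two data sets should be used.

The next lemma turns such pairs into a single solution at which a given method fails.

**Lemma 4.1** *Let $Z$ be a nonempty open subset of a complete metric space, and let $z\mapsto x(z)\in\mathcal X$ be continuous. Suppose that for every nonempty open $U\subset Z$ and every $n\in\mathbb N$ there are $z,z'\in U$ and $\delta\in(0,1/n)$ such that $h:=x(z)-x(z')$ satisfies*

$$\|A_1h\|\le\delta,\qquad\|A_2h\|\le\delta,\qquad\|h\|>2n\psi(\delta). \tag{10}$$

*Then every method misses the rate $\psi$ at $x(z)$ for all $z$ in a dense $G_\delta$-subset of $Z$.*

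Proof. Let $V_n$ consist of those $z$ for which there are $\delta<1/n$ and data $y^\delta$ with

$$\|A_jx(z)-y_j^\delta\|<\delta\quad(j=1,2),\qquad\|R(y^\delta,\delta)-x(z)\|>n\psi(\delta).$$

This set is open. If $z,z'$ satisfy (10), the data $y_j^\delta=\frac12A_j(x(z)+x(z'))$ show that one of them lies in $V_n$. So $V_n$ is dense, and Baire's theorem applies to $\bigcap_nV_n$. ■

We first show that Theorem 3.1(b) is sharp for $\kappa<2/3$.

**Theorem 4.1** *Let $\dim\mathcal X=\infty$ and let $A_1$ be compact and injective. Let $0<\kappa<2/3$ and $\psi(\delta)=o(\delta^{\kappa^*})$. Then there is a compact injective operator $A_2:\mathcal X\to\mathcal X$ with the following property. For every method there is an $x^\dagger$ with $E(x^\dagger,\delta)=\mathcal O(\delta^\kappa)$ at which the method misses the rate $\psi$.*

Proof. Put $q:=2/\kappa-3>0$, so that $1/\kappa^*=2+q/2$. Fix an orthonormal basis of eigenvectors of $H_1$. We shall choose distinct basis vectors $e_n,f_n$ and numbers $c_n>\varepsilon_n>0$, and consider

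$$x(\omega):=\sum_{n\ge1}(c_ne_n+\omega_n\varepsilon_nf_n),\qquad\omega\in Z:=\{0,1\}^{\mathbb N}.$$

The operator $A_2$ will be self-adjoint and positive definite on each plane $\mathcal X_n:=\operatorname{span}\{e_n,f_n\}$.

*Construction.* Set $\varepsilon_0:=1$, and suppose that everything has been defined for the indices below $n$. Both $H_1$ and $H_2$ are invertible on $\mathcal X_1\oplus\dots\oplus\mathcal X_{n-1}$. Let $W_n$ be the maximum of

$$\Big\|H_j^{-1}\sum_{i<n}(c_ie_i+\omega_i\varepsilon_if_i)\Big\|$$

over $j=1,2$ and all $\omega$. Pick an unused basis vector $e_n$, and then $c_n\le\varepsilon_{n-1}/2$ so small that

$$W_n+c_n\|H_1^{-1}e_n\|\le c_n^{-q}. \tag{11}$$

For $\varepsilon_n\in(0,c_n)$ define

$$\theta_n:=\frac{\varepsilon_n}{c_n},\qquad\sigma_n:=(c_n\varepsilon_n^q)^{1/2},\qquad\delta^{(n)}:=2\sigma_n\theta_n\varepsilon_n=2c_n^{-1/2}\varepsilon_n^{1/\kappa^*}.$$

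Since $\psi(\delta)=o(\delta^{\kappa^*})$, we can fix $\varepsilon_n$ so small that $\delta^{(n)}<1/n$ and $\varepsilon_n>2n\psi(\delta^{(n)})$. By compactness there is an unused basis vector $f_n$ with $\|A_1f_n\|\le\sigma_n\theta_n$.

Let $A_2$ have the eigenvalue $\sigma_n$ on $g_n:=c_ne_n+\varepsilon_nf_n$, and the eigenvalue $\sigma_n\theta_n$ on the orthogonal complement of $g_n$ in $\mathcal X_n$. On the orthogonal complement of all the planes put $A_2:=H_1^{1/2}$. Then $A_2$ is compact and injective.

*Failure of every method.* The component of $f_n$ along $g_n$ has length at most $\theta_n$, so $\|A_2f_n\|\le2\sigma_n\theta_n$. Changing $\omega_n$ changes $x(\omega)$ by $h=\pm\varepsilon_nf_n$, and this $h$ satisfies (10) with $\delta=\delta^{(n)}$. Every nonempty open subset of $Z$ contains, for all large $n$, two sequences that differ only at position $n$. The series for $x(\omega)$ converges uniformly, so Lemma 4.1 applies.

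*The oracle bound.* Fix $\omega$ and $0<\varepsilon\le c_1$. We claim that there are $j\in\{1,2\}$ and $w\in\mathcal X$ with

$$\|x(\omega)-H_jw\|\le5\varepsilon,\qquad\|w\|\le3\varepsilon^{-q}.$$

Choose $n$ with $c_{n+1}<\varepsilon\le c_n$. The terms of $x(\omega)$ with index above $n$ have total norm at most $\sum_{i>n}2c_i\le4\varepsilon$.

If $\omega_n=0$ or $\varepsilon\ge\varepsilon_n$, let $H_1w$ be the sum of the first $n-1$ terms and $c_ne_n$. The claim then follows from (11). Otherwise the $n$-th term is $g_n$ and $\varepsilon<\varepsilon_n$. In this case let $H_2w$ be the sum of the first $n$ terms. Then

$$\|w\|\le W_n+\|g_n\|\sigma_n^{-2}\le c_n^{-q}+2\varepsilon_n^{-q}\le3\varepsilon^{-q},$$

and the claim holds again.

Now take $\varepsilon=\delta^\kappa$, put $\lambda_j:=\delta^{2\kappa-2}=\varepsilon^{-q-1}$, and let the other parameter be zero. Then $v_\lambda=\varepsilon$, and (5) gives $\|B_\lambda x(\omega)\|\le8\varepsilon$. Hence $E(x(\omega),\delta)\le9\delta^\kappa$ for all $\omega$ and all small $\delta$. ■

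In this proof the oracle switches between the data sets as $\delta\to0$. For $\kappa=2/3$ a fixed ratio of the parameters suffices, and the second data set can be a single number.

**Theorem 4.2** *Let $A_1$ be injective with non-closed range, and let $\psi(\delta)=o(\delta^{1/2})$. For all $\varphi$ in a dense $G_\delta$-subset of $\mathcal X$, the functional $A_2x:=\langle\varphi,x\rangle$ has the following property. For every method there are $\rho>0$ and $x^\dagger\in\mathcal R(H_1+\rho H_2)$ such that the method misses the rate $\psi$ at $x^\dagger$.*

Proof. Let $G_n$ be the set of all $\varphi\ne0$ for which there are $(w,t)\in\mathcal X\times\mathbb R$ with $\|w\|+|t|<1/n$, and $\delta<1/n$, such that $h:=H_1w+t\varphi$ satisfies

$$\|A_1h\|<\delta,\qquad|\langle\varphi,h\rangle|<\delta,\qquad\|h\|>2n\psi(\delta).$$

This set is open. To see that it is dense, let $\varphi_0=H_1w_0$ belong to the dense subspace $\mathcal R(H_1)$, and fix $t>0$ with $t(1+\|w_0\|)<1/n$. The operator $A_1$ is not bounded below. So for every $\theta>0$ there is a unit vector $e$ with $\|A_1e\|\le\theta/(1+\|A_1w_0\|)$.

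Take $\varphi:=\varphi_0+\theta e$ and $w:=-tw_0$. Then $h=t\theta e$, and

$$\|A_1h\|\le t\theta^2,\qquad|\langle\varphi,h\rangle|\le2t\theta^2.$$

With $\delta:=3t\theta^2$ we have $\|h\|=(t\delta/3)^{1/2}$. Thus $\varphi\in G_n$ for all small $\theta$, and $G_n$ is dense.

For $\varphi\in\bigcap_nG_n$, Lemma 4.1 applies to

$$Z:=\{(w,t):t\langle\varphi,w\rangle>0\},\qquad x(w,t):=H_1w+t\varphi.$$

Finally, $x(w,t)=(H_1+\rho H_2)w$ with $\rho=t/\langle\varphi,w\rangle>0$. ■

By (7), these solutions satisfy $E(x^\dagger,\delta)=\mathcal O(\delta^{2/3})$. Taking $\psi(\delta)=\delta^{\kappa^*}/\log(2+1/\delta)$ in the two theorems shows that the exponent $\kappa^*$ cannot be increased for any $\kappa\in(0,2/3]$. The case $\kappa=2/3$ also shows that the exponent $3/4$ in (8) cannot be increased.

The next result needs no special construction of the operators. It also shows that more smoothness does not remove the barrier.

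**Theorem 4.3** *Let $A_1=P$ and $A_2=Q$ be orthogonal projections such that $\mathcal R(P)+\mathcal R(Q)$ is not closed. Let $m\in\mathbb N$ and $\psi(\delta)=o(\delta^{1/2})$. For every method there are $\rho>0$ and $x^\dagger\in\mathcal R((P+\rho Q)^m)$ such that the method misses the rate $\psi$ at $x^\dagger$.*

Proof. Put $S:=P+Q$ and $D:=(P-Q)^2=2S-S^2$. The operator $D$ commutes with $P$ and $Q$, and $DP=P(I-Q)P$; compare [10]. Since $\mathcal R(S^{1/2})=\mathcal R(P)+\mathcal R(Q)$ is not closed, the spectra of $S$ and $D$ accumulate at zero.

Hence there are arbitrarily small $\theta\in(0,1)$ for which the spectral subspace of $D$ for $[\theta^2/4,\theta^2]$ is nontrivial. The projection $P$ does not vanish on it, since otherwise $D=Q$ there. So it contains a unit vector $e=Pe$. The vector $r:=e-Qe$ satisfies

$$\|r\|\ge\theta/2,\qquad Qr=0,\qquad\|Pr\|=\|De\|\le\theta^2. \tag{12}$$

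For $\gamma\in(0,1)$ consider the contraction $N_\gamma:=(1-\gamma)P+\gamma Q$. We have $N_\gamma e=e-\gamma r$ and $\|N_\gamma r\|\le\theta^2$. By induction,

$$\|N_\gamma^me-(e-\gamma r)\|\le m\theta^2.$$

We apply Lemma 4.1 to $Z:=(0,1)\times\mathcal X$ and $x(\gamma,w):=N_\gamma^mw$. A nonempty open set $U\subset Z$ contains a point $(\gamma,w)$ with $w$ in the spectral subspace $\mathcal X_0$ of $D$ for $\{0\}\cup[\eta,1]$, for some $\eta>0$. The space $\mathcal X_0\ominus\mathcal N(S)$ is invariant under $P$ and $Q$, and $S\ge\eta/2$ on it. So $N_\gamma$ is invertible there, and its inverse depends continuously on $\gamma$. Consequently there is $(\gamma',w')\in U$ with $\gamma'\ne\gamma$ and $N_{\gamma'}^mw'=N_\gamma^mw$.

Fix $c>0$ such that $(\gamma,w+ce)$ and $(\gamma',w'+ce)$ lie in $U$ for all unit vectors $e$. With $e$ as above, the images of these two points differ by an element $h$ with

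$$\|h-c(\gamma'-\gamma)r\|\le2cm\theta^2.$$

By (12), $\|Ph\|$ and $\|Qh\|$ are at most $\delta:=c(2m+1)\theta^2$. For small $\theta$, the norm $\|h\|$ is at least a fixed multiple of $\delta^{1/2}$. This gives (10), and the assertion follows with $\rho=\gamma/(1-\gamma)$. ■

If $\rho$ is known, $m$-fold iterated Tikhonov regularization gives the rate $\delta^{2m/(2m+1)}$ for these solutions [4, Chapter 5]. Not knowing this one number lowers the best guaranteed exponent to $1/2$.

**Example 4.1** In $L^2(\mathbb R)$, let $P$ be multiplication by the indicator function of $\{|t|>1\}$, and let $Q$ be an ideal low-pass filter. This is the super-resolution problem of [5], with noise in both pieces of information. The operator $P+Q$ is injective, because compactly supported functions have analytic Fourier transforms. Rapidly oscillating functions supported in $[-1,1]$ show that it is not bounded below. So Theorem 4.3 applies.

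**Remark 4.1** One may replace $E$ by the infimum $E_*$ over $\underline\lambda$ of the exact worst-case error of $x_\lambda^\delta$. Since $E_*\le\frac{\sqrt5}2E$, the lower bounds remain valid. The counterpart of (8) is

$$\|x^\delta-x^\dagger\|^2\le(6+2\tau)\|x^\dagger\|E_*.$$

Indeed, let $\epsilon$ be the worst-case error for a fixed $\underline\lambda$, and let $h=x^\delta-x^\dagger$. Exact data give $\|B_\lambda x^\dagger\|\le\epsilon$. The data $A_j(x^\dagger\pm h/(1+\tau))$ give $\|(I-B_\lambda)h\|\le(1+\tau)\epsilon$. Now use $\|h\|\le2\|x^\dagger\|$ and

$$\|h\|^2\le2|\langle B_\lambda x^\dagger,h\rangle|+2|\langle x^\dagger,(I-B_\lambda)h\rangle|.$$

No method improves the resulting exponent $1/2$ uniformly on the unit ball. For $\delta=\theta^2$, the vectors $e$ and $Qe$ from (12) both have $E_*\le\delta$, as one sees by letting one parameter tend to infinity with the other equal to zero. They are compatible with common data and have distance at least $\delta^{1/2}/2$.

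## 5 Existence of an optimal parameter choice

We now fix the operators and allow any $l$. Let $\Gamma\in(0,\infty]$ be the smallest constant such that

$$\big[(I+T_\lambda)^2+(I+T_\mu)^2\big]^{-1}+T_\lambda+T_\mu\ \ge\ \Gamma^{-2}I\qquad\text{for all }\underline\lambda,\underline\mu\ge0. \tag{13}$$

The case $\underline\lambda=\underline\mu=0$ shows $\Gamma\ge\sqrt2$.

**Lemma 5.1** *$\Gamma$ is the smallest constant such that*

$$\|x-\tilde x\|^2\le\Gamma^2\Big(\|B_\lambda x\|^2+\|B_\mu\tilde x\|^2+\sum_{j=1}^l(\lambda_j+\mu_j)\|A_j(x-\tilde x)\|^2\Big) \tag{14}$$

*for all $x,\tilde x\in\mathcal X$ and $\underline\lambda,\underline\mu\ge0$.*

Proof. Put $u=B_\lambda x$, $\tilde u=B_\mu\tilde x$ and $L(u,\tilde u):=(I+T_\lambda)u-(I+T_\mu)\tilde u=x-\tilde x$. Under the constraint $L(u,\tilde u)=h$, the minimum of $\|u\|^2+\|\tilde u\|^2$ is $\langle(LL^*)^{-1}h,h\rangle$. Moreover $LL^*=(I+T_\lambda)^2+(I+T_\mu)^2$. ■

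Our rule replaces the unknown solution in the error bound by the most favourable element that is compatible with *all* the data.

**Algorithm 1**

1. For $\underline\lambda\ge0$ set $\Psi(\underline\lambda):=\min\{\|B_\lambda x\|^2:x\in\mathcal M_\delta\}+v_\lambda^2$.
2. Find a minimizer $\hat{\underline\lambda}$ of $\Psi$.
3. Return the Tikhonov solution $x_{\hat\lambda}^\delta$.

Step 1 is a convex problem of type (3). Step 2 is a minimization in $l$ variables, and we make no claim about its cost.

**Theorem 5.1** *For every system of bounded linear operators we have*

$$\Gamma/\sqrt2\le\Pi\le4\Gamma.$$

*Algorithm 1 is well defined for all data satisfying (1). If $\Gamma<\infty$, it satisfies the oracle inequality (6) with $C=4\Gamma$.*

Proof. Suppose that some method satisfies (6). Let $x,\tilde x$ be given, and choose $\delta_j>\|A_j(x-\tilde x)\|$. The data $y_j^\delta=A_jx$ are compatible with both elements. Hence, for all $\underline\lambda$ and $\underline\mu$,

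$$\|x-\tilde x\|^2\le C^2\big(E(x,\underline\delta)+E(\tilde x,\underline\delta)\big)^2\le2C^2\big(\|B_\lambda x\|^2+\|B_\mu\tilde x\|^2+v_\lambda^2+v_\mu^2\big).$$

Letting $\delta_j$ decrease to $\|A_j(x-\tilde x)\|$ gives $\Gamma\le\sqrt2\,C$.

Next consider a minimizing sequence for $\|B_\lambda x\|^2+v_\lambda^2$ over $\underline\lambda\ge0$ and $x\in\mathcal M_\delta$. Its parameters are bounded because $\delta_j>0$. Therefore its elements $x$ are bounded too. The map $\underline\lambda\mapsto B_\lambda$ is norm continuous and $\mathcal M_\delta$ is weakly closed. By weak lower semicontinuity a minimizing pair exists, so the algorithm is well defined.

Let $(\hat{\underline\lambda},\hat x)$ be any minimizing pair. Write $E:=E(x^\dagger,\underline\delta)$, and let $\underline\mu$ attain this oracle bound. Since $x^\dagger\in\mathcal M_\delta$,

$$\|B_{\hat\lambda}\hat x\|^2+v_{\hat\lambda}^2\le\|B_\mu x^\dagger\|^2+v_\mu^2=E^2.$$

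We have $\|A_j(\hat x-x^\dagger)\|\le2\delta_j$, so (14) gives $\|\hat x-x^\dagger\|^2\le8\Gamma^2E^2$. Estimate (4), applied to $\hat x$, gives $\|x_{\hat\lambda}^\delta-\hat x\|\le\frac{\sqrt5}2E$. As $\Gamma\ge\sqrt2$, the total error is at most $4\Gamma E$. ■

**Corollary 5.1** *(a) If $H_iH_j+H_jH_i\ge0$ for all $i,j$, and in particular if the $H_j$ commute, then $\Gamma=\sqrt2$. So Algorithm 1 satisfies (6) with $C=6$ for every $l$.*

*(b) Suppose that there are commuting bounded self-adjoint operators $D_j\ge0$ and constants $c,c'>0$ with*

$$\|A_jx\|^2\ge c\langle D_jx,x\rangle,\qquad\|H_jx\|\le c'\|D_jx\|\qquad(x\in\mathcal X,\ 1\le j\le l).$$

*Then $\Gamma<\infty$.*

Proof. We use that inversion reverses the order of positive definite operators.

In case (a), the operator $S:=T_\lambda+T_\mu$ satisfies $T_\lambda^2+T_\mu^2\le S^2$. So the left side of (13) is at least $(2I+2S+S^2)^{-1}+S\ge\frac12I$.

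In case (b), put $D:=\sum_j(\lambda_j+\mu_j)D_j$. Then $T_\lambda+T_\mu\ge cD$, and both $\|T_\lambda x\|$ and $\|T_\mu x\|$ are at most $c'\sqrt l\,\|Dx\|$. So the left side of (13) is at least $(4I+4lc'^2D^2)^{-1}+cD$. The corresponding scalar function has a positive infimum on $[0,\infty)$. ■

## 6 An example from option pricing

Let $\mathcal X=\mathcal Y_j=L^2(0,1)$. We consider operators of the form

$$A_jx=m_j\,Vx,\qquad(Vx)(t):=\int_0^tx(\xi)\,d\xi. \tag{15}$$

We first take weights that are bounded above and away from zero. All the norms $\|A_jx\|$ are then equivalent, but this does not suffice for an oracle inequality.

**Proposition 6.1** *If the $m_j$ are positive and Lipschitz continuous on $[0,1]$, then $\Gamma<\infty$. For every $\vartheta\in(0,1)$ there is a positive $m\in C^{0,\vartheta}[0,1]$ such that $\Gamma=\infty$ for the pair $A_1=V$, $A_2=mV$.*

Proof. In the Lipschitz case, $m_j^2Vf=V\tilde f$ with $\|\tilde f\|\le c'\|f\|$. Hence $\langle H_jx,f\rangle=\langle V^*Vx,\tilde f\rangle$, and Corollary 5.1(b) applies with $D_j=V^*V$.

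For the second assertion put

$$m(t)^2:=1+\sum_kN_k^{-\vartheta}\cos(\pi N_kt),$$

with integers satisfying $N_{k+1}\ge N_k^{k+1}$ and $\sum_kN_k^{-\vartheta}\le\frac12$. This lacunary series is Hölder continuous with exponent $\vartheta$. Let $p_k$ be the same expression with only the frequencies $N_1,\dots,N_{k-1}$, and let $w_k:=(tp_k)'$. Then $\|w_k\|=\mathcal O(N_{k-1})$.

Put $x:=H_1w_k=V^*(tp_k)$ and $\tilde x:=H_21=V^*(tm^2)$. Integration by parts gives

$$V^*(t\cos\pi Nt)=-\frac{t\sin\pi Nt}{\pi N}+\mathcal O(N^{-2})$$

uniformly on $[0,1]$. So for large $k$ we have $\|x-\tilde x\|\ge cN_k^{-1-\vartheta}$ and $\|V(x-\tilde x)\|=\mathcal O(N_k^{-2-\vartheta})$.

Insert $\underline\lambda=(L,0)$ and $\underline\mu=(0,L)$ with $L=N_k^{(4+2\vartheta)/3}$ into (14). By (5), the bracket is $\mathcal O(N_{k-1}^2L^{-2})$. Therefore

$$\Gamma^2\ge c\,N_k^{(2-2\vartheta)/3}N_{k-1}^{-2}\to\infty.\qquad■$$

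We turn to the example of [11, Section 6]. There the squared volatility $x(t)$ is identified from call prices

$$[F_j(x)](t)=U_{BS}\big(X^*,K_j,r,t,(Vx)(t)\big),\qquad1\le j\le l.$$

Here $U_{BS}$ is the Black–Scholes function, $X^*>0$ is the asset price, $r\ge0$ is the interest rate and $K_j>0$ are the strikes. We choose the time unit so that the maturities fill $(0,1)$.

Formal linearization at $x_0$ gives operators (15), see [12]. With $s:=Vx_0$ and $k_j:=\ln(X^*/K_j)$, the weights are

$$m_j(t)=\frac{X^*}{2\sqrt{2\pi s(t)}}\exp\Big(-\frac{(k_j+rt+s(t)/2)^2}{2s(t)}\Big). \tag{16}$$

As $t\to0$, the weight is unbounded if $K_j=X^*$. Otherwise it vanishes exponentially, at a speed that depends on the strike. So Proposition 6.1 does not apply, but the criterion still holds.

**Theorem 6.1** *Let $x_0$ be measurable with $0<c_0\le x_0\le c_1<\infty$. For any finite set of strikes, the operators (15), (16) satisfy $\Gamma<\infty$. Hence Algorithm 1 satisfies the oracle inequality (6) for the linearized problem, with a constant depending only on $X^*$, $r$, $c_0$, $c_1$ and the strikes.*

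The proof is given in Appendix A.

## 7 Conclusions

For linear problems with one data set, the saturation of the discrepancy principle can be removed by a better rule. With two or more data sets it can be a limit of the information in the data. In the worst case over the operators, an oracle exponent $\kappa$ becomes $2\kappa/(2+\kappa)$, and the constrained problem (3) already attains this exponent. For a given system, inequality (13) decides whether the best parameter vector can be matched uniformly in the solution and the noise levels. If it can, Algorithm 1 does so.

Our results concern quadratic penalties and deterministic noise. The lower bounds also restrict any nonlinear theory that contains the linear case. Whether Theorem 6.1 extends to the nonlinear option pricing problem remains open.

## A The criterion for the option pricing operators

We need two elementary inverse inequalities.

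**Lemma A.1** *Let $I$ be a compact interval of length $\ell$, and let $Z\in H^1(I)$ satisfy $Z'=g+p$ with $g\in L^2(I)$. Suppose that $q:=p'$ is Lipschitz continuous with $\|q'\|_\infty\le M\ell^{-1}\|q\|_\infty$, where $M\ge1$. Then*

$$\|p\|_{L^2(I)}+\ell^{3/2}\|q\|_\infty\le C_M\big(\|g\|_{L^2(I)}+\ell^{-1}\|Z\|_{L^2(I)}\big).$$

Proof. By scaling we may assume $\ell=1$. For test functions $\chi$ we have $\int p\chi=-\int Z\chi'-\int g\chi$. There is a subinterval of length $1/(2M)$ on which $q$ has constant sign and $|q|\ge\frac12\|q\|_\infty$. Let $\chi_0\ge0$ be a translate of a fixed bump function with integral one, supported in this subinterval.

The choice $\chi=\chi_0'$ bounds $|\int q\chi_0|$, and hence $\|q\|_\infty$. The choice $\chi=\chi_0$ bounds a mean value of $p$. Together these bound $\|p\|_\infty$. ■

**Lemma A.2** *Let $\beta_1,\dots,\beta_n$ be distinct real numbers and let $L>0$. There is a constant $C$ such that*

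$$\sup_J|f'|\le C|J|^{-1}\sup_J|f|$$

*for all $f\in\operatorname{span}\{e^{-\beta_i\sigma}\}$ and all intervals $J$ with $0<|J|\le L$.*

Proof. After rescaling $J$ to $[0,1]$, the function solves $\prod_i(\frac d{d\sigma}+\zeta\beta_i)f=0$ with $\zeta=|J|$. Normalize its vector of initial values to length one. The solution is nonzero and depends continuously in $C^1[0,1]$ on this vector and on $\zeta\in[0,L]$. The assertion follows by compactness. ■

**Proof of Theorem 6.1.** The symbols $\lesssim$ and $\approx$ hide constants that depend only on the quantities listed in the theorem. We have $s(t)\approx t$. We use Hardy's inequality $\|Vu/t\|\le2\|u\|$, which also shows that the $A_j$ are bounded.

*Reduction.* By (16), $m_j^2=b_js^{-1}e^{-k_j^2/s}$ with

$$b_j:=\frac{(X^*)^2}{8\pi}\exp\Big(-k_j-\frac{2k_jrt}s-\frac{(rt+s/2)^2}s\Big).$$

Here $b_j\approx1$ and $|b_j'|\lesssim1/t$. By Hardy's inequality, every function $b_jVu$ has the form $V\hat u$ with $\|\hat u\|\lesssim\|u\|$.

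Let $\beta_1,\dots,\beta_n$ be the distinct values of $k_j^2$. Given $\underline\lambda$ and $\underline\mu$, put

$$\sigma:=\frac1s,\qquad a_i:=\sigma e^{-\beta_i\sigma},\qquad\nu_i:=\sum_{j:\,k_j^2=\beta_i}(\lambda_j+\mu_j),\qquad a:=\sum_{i=1}^n\nu_ia_i.$$

In (14) write $u=B_\lambda x$, $\tilde u=B_\mu\tilde x$, $h=x-\tilde x$ and $Z=Vh$. Then $h=u_0+z$, where $u_0:=u-\tilde u$ and $z:=T_\lambda u-T_\mu\tilde u$. We have

$$z(1)=0,\qquad z'=\sum_{i=1}^n\nu_ia_iU_i,\qquad U_i:=\frac1{\nu_i}\sum_{j:\,k_j^2=\beta_i}b_jV(\mu_j\tilde u-\lambda_ju),$$

with $U_i:=0$ if $\nu_i=0$. Each $U_i$ equals $Vu_i$ for some $u_i$ with $\|u_i\|\lesssim\|u\|+\|\tilde u\|$.

For an interval $I$ define

$$\varepsilon(I)^2:=\sum_{i=0}^n\|u_i\|_{L^2(I)}^2+\int_IaZ^2\,dt,\qquad\varepsilon:=\varepsilon((0,1)).$$

Up to a constant, $\varepsilon^2$ is bounded by the bracket in (14). So it suffices to prove $\|h\|\lesssim\varepsilon$.

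The function $as^4=\sum_i\nu_is^3e^{-\beta_i/s}$ is continuous and nondecreasing, and it tends to zero at $t=0$. If it is at most one at $t=1$, then all $\nu_i\lesssim1$, and Hardy's inequality gives $\|z\|\lesssim\varepsilon$. We may therefore assume that $as^4=1$ at some $t_*\in(0,1)$.

*Step 1: the interval $[t_*,1]$.* For $t\ge t_*$ consider the cell

$$I:=[t-\ell,t],\qquad\ell:=\frac{a(t)^{-1/2}}{2c_1^2}.$$

Since $a(t)^{-1/2}\le s(t)^2$, we have $\ell\le t^2/2\le t/2$. On $I$ we have $\sigma\approx t^{-1}$ and $-\sigma'\approx t^{-2}$. So $J:=\sigma(I)$ has length $|J|\approx\ell/t^2\lesssim1$. It follows that $a\approx\ell^{-2}$ on $I$.

Freeze the functions $U_i$ at the right endpoint, and put $q:=\sum_i\nu_iU_i(t)a_i$. On $I$ we have $|U_i-U_i(t)|\le\ell^{1/2}\varepsilon(I)$, and hence $|z'-q|\lesssim\ell^{-3/2}\varepsilon(I)$. Let $p$ be the primitive of $q$ with $p(t)=z(t)$. Then $g:=h-p$ satisfies $\|g\|_{L^2(I)}\lesssim\varepsilon(I)$.

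We have $q=\sigma f(\sigma)$ with an exponential sum $f$ as in Lemma A.2. Therefore

$$\|q'\|_{L^\infty(I)}\lesssim t^{-2}\big(1+t^{-1}|J|^{-1}\big)\sup_J|f|\lesssim\ell^{-1}\|q\|_{L^\infty(I)}.$$

Lemma A.1 now gives

$$\|h\|_{L^2(I)}+\ell^{3/2}\|q\|_{L^\infty(I)}\lesssim\varepsilon(I). \tag{17}$$

Starting at $t=1$, place such cells side by side until $[t_*,1]$ is covered. Finitely many suffice, since $a$ is bounded there. Summing the squares of (17) yields $\|h\|_{L^2(t_*,1)}\lesssim\varepsilon$.

*Step 2: the terms with $\beta_i>0$ on $(0,t_*)$.* Let $I_*$ be the cell with right endpoint $t_*$. Its length is $\ell_*=s(t_*)^2/(2c_1^2)$, so now $|J|\approx1$. The functions $e^{-\beta_i(\sigma-\sigma(t_*))}$ are linearly independent on an interval of fixed length starting at $\sigma(t_*)$. Thus (17) bounds each term of $q$ separately:

$$\nu_ia_i(t_*)|U_i(t_*)|\lesssim\ell_*^{-3/2}\varepsilon.$$

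For $t<t_*$ put $\xi:=(t_*-t)/\ell_*$. Then $\sigma(t)-\sigma(t_*)\gtrsim\xi$. If $\beta_i>0$, this and $\sigma(t_*)\gtrsim1$ imply $a_i(t)\lesssim a_i(t_*)e^{-c\xi}$ for a constant $c>0$. We also have

$$\nu_ia_i(t_*)\lesssim\ell_*^{-2},\qquad|U_i(t)-U_i(t_*)|\le(\xi\ell_*)^{1/2}\varepsilon.$$

Consequently

$$|\nu_ia_iU_i|(t)\lesssim\ell_*^{-3/2}\varepsilon\,e^{-c\xi/2}\qquad(\beta_i>0).$$

The primitive of $\nu_ia_iU_i$ that vanishes at zero is therefore $\lesssim\ell_*^{-1/2}\varepsilon\,e^{-c\xi/2}$ in absolute value. Its norm in $L^2(0,t_*)$ is $\lesssim\varepsilon$. So on $(0,t_*)$ we can write

$$h=g_0+z_0,\qquad\|g_0\|_{L^2(0,t_*)}\lesssim\varepsilon,\qquad z_0'=\nu U/s.$$

Here $(\nu,U):=(\nu_i,U_i)$ for the index with $\beta_i=0$. If there is no such index, put $(\nu,U):=(0,0)$.

*Step 3: the at-the-money term.* For $t\le t_*$ with $\nu t\ge4$, use the cell $I=[t-\ell,t]$ with $\ell:=(t/\nu)^{1/2}\le t/2$. On this cell $a\ge\nu/s\approx\ell^{-2}$. The function $q:=\nu U(t)/s$ satisfies $\|q'\|_\infty\lesssim\ell^{-1}\|q\|_\infty$, and $|z_0'-q|\lesssim\ell^{-3/2}\varepsilon(I)$. As in Step 1, Lemma A.1 gives

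$$\|h\|_{L^2(I)}\lesssim\varepsilon(I)+\|g_0\|_{L^2(I)}.$$

Place these cells side by side from $t_*$ to the left, until a point $t_1>0$ with $\nu t_1<4$ is reached. If $\nu t_*<4$, put $t_1:=t_*$. Summing squares and using Step 1, we obtain $\|h\|_{L^2(t_1,1)}\lesssim\varepsilon$.

*Step 4: the interval $(0,t_1)$.* Hardy's inequality gives $\|z_0'\|_{L^2(0,t_1)}\lesssim\nu\varepsilon$. Since $\nu t_1<4$, Poincaré's inequality shows that $h=d+g_1$ on $(0,t_1)$, with a constant $d$ and $\|g_1\|_{L^2(0,t_1)}\lesssim\varepsilon$.

The point $t_1$ is an endpoint of a cell $I$, namely the last cell of Step 3 or else $I_*$. This cell has length $\ell\le t_1$, and on it $a\gtrsim\ell^{-2}$ and $\|h\|_{L^2(I)}\lesssim\varepsilon$. Hence

$$|Z(t_1)|\le\ell^{-1/2}\|Z\|_{L^2(I)}+\ell^{1/2}\|h\|_{L^2(I)}\lesssim t_1^{1/2}\varepsilon.$$

Since $t_1d=Z(t_1)-\int_0^{t_1}g_1$, we get $t_1^{1/2}|d|\lesssim\varepsilon$. Thus $\|h\|_{L^2(0,t_1)}\lesssim\varepsilon$, and (14) holds with a finite constant. ■

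## References

[1] Bauer, F.; Ivanyshyn, O.: *Optimal regularization with two interdependent regularization parameters.* Inverse Problems 23, 331–342 (2007).

[2] Cai, T.T.; Low, M.G.: *On adaptive estimation of linear functionals.* Ann. Statist. 33, 2311–2343 (2005).

[3] Chen, J.; Pereverzyev Jr., S.; Xu, Y.: *Aggregation of regularized solutions from multiple observation models.* Inverse Problems 31, 075005 (2015).

[4] Engl, H.W.; Hanke, M.; Neubauer, A.: *Regularization of Inverse Problems.* Kluwer, Dordrecht (1996).

[5] Gerchberg, R.W.: *Super-resolution through error energy reduction.* Optica Acta 21, 709–720 (1974).

[6] Gerhards, C.; Pereverzyev Jr., S.; Tkachenko, P.: *A parameter choice strategy for the inversion of multiple observations.* arXiv:1507.02076 (2015).

[7] Gfrerer, H.: *An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates.* Math. Comp. 49, 507–522 (1987).

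[8] Goldenshluger, A.; Lepski, O.: *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality.* Ann. Statist. 39, 1608–1632 (2011).

[9] Groetsch, C.W.: *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind.* Pitman, Boston (1984).

[10] Halmos, P.R.: *Two subspaces.* Trans. Amer. Math. Soc. 144, 381–389 (1969).

[11] Hein, T.: *Multi-parameter regularization – convergence and convergence rates results.* Preprint (2007).

[12] Hein, T.; Hofmann, B.: *On the nature of ill-posedness of an inverse problem arising in option pricing.* Inverse Problems 19, 1319–1338 (2003).

[13] Hofmann, B.: *Regularization for Applied Inverse and Ill-Posed Problems.* Teubner, Leipzig (1986).

[14] Hofmann, B.: *Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators.* Math. Methods Appl. Sci. 29, 351–371 (2006).

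[15] Holler, M.; Huber, R.; Knoll, F.: *Coupled regularization with multiple data discrepancies.* arXiv:1711.11512 (2017).

[16] Ito, K.; Jin, B.; Takeuchi, T.: *Multi-parameter Tikhonov regularization.* arXiv:1102.1173 (2011).

[17] Juditsky, A.; Nemirovski, A.: *Aggregating estimates by convex optimization.* arXiv:2107.07836 (2021).

[18] Lu, S.; Pereverzev, S.V.: *Multi-parameter regularization and its numerical realization.* Numer. Math. 118, 1–31 (2011).

[19] Micchelli, C.A.; Rivlin, T.J.: *A survey of optimal recovery.* In: Optimal Estimation in Approximation Theory. Plenum, New York, 1–54 (1977).

[20] Raus, T.; Hämarik, U.: *On the quasioptimal regularization parameter choices for solving ill-posed problems.* J. Inverse Ill-Posed Probl. 15, 419–439 (2007).
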